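\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{The Improved Boosted DC Algorithm Converges Almost Surely without Any Bound on the Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The improved boosted difference of convex functions algorithm (IBDCA) of Li, Qi and Zeng extrapolates each step of the DC algorithm by a monotone line search. Its iterates are known to converge on coercive subanalytic problems, provided that the step sizes are bounded and the second DC component has a locally Lipschitz gradient. We remove the bound on the step sizes. Let the trial steps be produced by an arbitrary rule, and multiply each of them by an independent random factor, which may be arbitrarily close to one. Then, almost surely, a bounded run has finite length and converges to a critical point. Both components may be nonsmooth if they are subanalytic. The words ``almost surely'' cannot be dropped: for every $\varepsilon>0$ we construct a bounded nonconvergent run with step sizes $O(k^{1+\varepsilon})$ on a semialgebraic problem in the plane. In contrast, every bounded run with step sizes $O(k)$ converges, even under the general Kurdyka--\L ojasiewicz property. We also give convergence rates and an application to Cauchy noise removal.
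\end{abstract}

\section{Introduction}

This paper concerns the difference of convex (DC) program
\begin{equation}\label{DC}
\min_{x\in\R^m}\ \phi(x):=g(x)-h(x),
\end{equation}
in which $g,h:\R^m\to\R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, and $\phi=+\infty$ outside $\dom g$.

The DC algorithm (DCA) \cite{PL} linearizes $h$ at $x^k$ and minimizes the resulting convex function, which gives a point $y^k$. Its convergence for subanalytic data was studied in \cite{LHP}. The boosted DC algorithm (BDCA) \cite{AFV,AV} continues from $y^k$ along $d^k=y^k-x^k$. This is a descent direction at $y^k$ when $g$ is smooth, but not in general. For nonsmooth $g$, Ferreira, Santos and Souza \cite{FSS} allowed the objective to increase. Li, Qi and Zeng \cite{LQZ} kept monotonicity. Their improved BDCA (IBDCA) moves to $x^k+\lambda_kd^k$, where $\lambda_k>1$ must pass an Armijo test and do no worse than $y^k$; if the search fails, then $\lambda_k=1$. The main theorem of \cite[Section 4]{LQZ} states that the whole sequence converges if $\phi$ is coercive, subanalytic and continuous on its closed domain, $\nabla h$ is locally Lipschitz, and $\sup_k\lambda_k<\infty$. The extension to general Kurdyka--\L ojasiewicz (K\L) functions is left open there.

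The bound on $\lambda_k$ limits what boosting can achieve. At a degenerate minimizer, bounded steps can leave the sublinear rate of DCA unchanged while unbounded steps converge linearly (Example~\ref{ex:gain}; see \cite{Truong} for unbounded steps in gradient descent). The quadratic acceptance test of \cite{AV} does not avoid this difficulty, since on $x^4/4$ it forces the accepted steps to stay bounded \cite[Theorem 4.3]{An}.

When $g$ is smooth, convergence requires no bound on the trial steps \cite[Theorem 4.1]{AV}; see also \cite{AMA,BMMN}. The reason is that $\|d^k\|$ then controls a subgradient at $x^k$. When $g$ is nonsmooth, $\|d^k\|$ controls a subgradient only at $y^k$, where the objective gap can be far smaller. The abstract descent theorems of \cite{ABS,FGP,BMMN} do not cover this situation. They require a decrease of at least a fixed multiple of $\|x^{k+1}-x^k\|^2$, whereas the Armijo test provides only a multiple of $\|x^{k+1}-x^k\|^2/\lambda_k$.

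Our purpose is to determine what happens without the bound. The main result, Theorem~\ref{thm:main}, shows that on subanalytic problems the trial steps may be arbitrarily large. If they are perturbed by independent factors in $[1,1+\delta]$, for any fixed $\delta>0$, then almost surely a bounded run converges and has finite length. Exceptional runs do exist (Example~\ref{ex:cycle}), so this cannot be deduced from the descent and K\L\ inequalities alone. The proof is geometric. The limiting search directions are generically transversal to any subanalytic set. Hence a long random step is likely to land near such a set only if it starts near a set of smaller dimension, and this can be repeated only finitely often. The argument also applies when $h$ is nonsmooth.

We complement this with a statement about every run. Theorem~\ref{thm:det} gives convergence under the general K\L\ property whenever $\lambda_k=O(\lambda_0+\dots+\lambda_{k-1})$. It contains the theorem of \cite{LQZ} and answers the question raised there. It also shows that, for a \L ojasiewicz exponent $\theta>1/2$, steps $O(k^b)$ are safe if $b<1/(2\theta-1)$. This threshold is sharp for every rational $\theta\in\,]1/2,1[$.

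Several ingredients are borrowed. Conjugate functions are used in the K\L\ analysis of DC methods in \cite{LHP,BB}. Lemma~\ref{lem:normal} is a form of Thom's $a_f$ condition \cite{Loi}. Conditions on consecutive step sizes, and rates in terms of their sum, appear in \cite{FGP}. Nonconvergence of a different line search method, on a smooth convex function, was shown in \cite{BP}.

Section~\ref{sec:pre} fixes notation and assumptions. Section~\ref{sec:alg} gives the algorithm, its basic properties and two examples. Convergence and rates are proved in Section~\ref{sec:conv} and applied to image restoration in Section~\ref{sec:app}. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\B_R$ for the closed Euclidean ball of radius $R$ about the origin and $|I|$ for the Lebesgue measure of $I\subset\R$. We put $\dist(x,\emptyset)=+\infty$. The supremum of an empty family of nonnegative numbers is $0$.

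\subsection{Tools from convex analysis}

The symbol $\partial$ denotes the Fr\'echet subdifferential: $w\in\partial f(p)$ means that $f(p)$ is finite and $f(p')\ge f(p)+\langle w,p'-p\rangle+o(\|p'-p\|)$. For convex functions it is the usual subdifferential. If $h$ is differentiable at $y$, then $\partial\phi(y)=\partial g(y)-\nabla h(y)$. If $f$ is constant along a $C^1$ curve $p(\cdot)$ defined on an open interval, then the definition gives
\begin{equation}\label{level}
\langle w,p'(t)\rangle=0\qquad\text{for all }w\in\partial f(p(t)).
\end{equation}

Let $f$ be proper, lower semicontinuous and strongly convex with modulus $\rho$. Then, for $u\in\partial f(x)$ and $v\in\partial f(y)$, and for every $z$,
\begin{equation}\label{strong}
f(z)\ge f(x)+\langle u,z-x\rangle+\tfrac\rho2\|z-x\|^2,\qquad
\langle u-v,x-y\rangle\ge\rho\|x-y\|^2.
\end{equation}
The conjugate $f^*$ is finite and differentiable, $\nabla f^*$ is $1/\rho$-Lipschitz, and
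\begin{equation}\label{fenchel}
u\in\partial f(x)\iff x=\nabla f^*(u)\iff f(x)+f^*(u)=\langle u,x\rangle .
\end{equation}
A point $x$ is \emph{critical} for \eqref{DC} if $\partial g(x)\cap\partial h(x)\ne\emptyset$.

\subsection{Assumptions}

The following assumption is in force throughout.

\begin{assumption}\label{a1}
The functions $g$ and $h$ are strongly convex with modulus $\rho>0$, and $\overline{\dom g}$ lies in the interior of $\dom h$.
\end{assumption}

We treat a primal and a dual setting together, each with its own merit function $F$.
\begin{itemize}
\item[(P)] The function $h$ has a locally Lipschitz gradient on an open set containing $\overline{\dom g}$, and $F:=\phi$.
\item[(D)] No smoothness is assumed, and $F:=h^*-g^*$.
\end{itemize}
In both settings $F$ is lower semicontinuous. The convergence theorem of \cite{LQZ} belongs to setting (P).

\section{The Improved BDCA with Unbounded Steps}\label{sec:alg}

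\subsection{The algorithm}

Algorithm~\ref{alg} is the method of \cite{LQZ}, with no bound on the trial steps and with a subgradient in place of $\nabla h(x^k)$. A \emph{run} is any sequence $\{x^k\}$ that it generates.

\begin{algorithm}[ht]
\caption{IBDCA}\label{alg}
\begin{algorithmic}[1]
\State Choose $\alpha>0$, $\beta\in\,]0,1[$ and $x^0\in\dom g$. Put $k:=0$.
\State Select $u^k\in\partial h(x^k)$, and let $y^k$ be the minimizer of $g-\langle u^k,\cdot\rangle$.
\State Put $d^k:=y^k-x^k$. If $d^k=0$, return the critical point $x^k$.
\State Choose a trial step $\overline\lambda_k>0$. Let $\lambda_k$ be the largest number $\lambda=\beta^i\overline\lambda_k>1$, $i=0,1,\dots$, such that
\begin{equation}\label{tests}
\phi(x^k+\lambda d^k)\le\phi(x^k)-\alpha\lambda\|d^k\|^2
\quad\text{and}\quad
\phi(x^k+\lambda d^k)\le\phi(y^k).
\end{equation}
If there is none, let $\lambda_k:=1$.
\State Put $x^{k+1}:=x^k+\lambda_kd^k$, increase $k$ by one, and go to step 2.
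\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:pert}
Fix $\delta>0$, and let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed on $[1,1+\delta]$. The trial steps are \emph{perturbed} if $\overline\lambda_k=\xi_k\Lambda_k$, where $\Lambda_k>0$ and $u^k$ are measurable functions of $\xi_0,\dots,\xi_{k-1}$.
\end{definition}

Thus $\Lambda_k$ may depend on $k$, $x^k$, $d^k$ and the entire past, and it may grow at any rate.

\subsection{Basic properties}

Put $a:=\min\{\alpha,\rho\}$ and
\[
(p^k,w^k):=\begin{cases}(y^k,\ \nabla h(x^k)-\nabla h(y^k))&\text{in (P)},\\
(u^k,\ -d^k)&\text{in (D)}.\end{cases}
\]

\begin{proposition}\label{prop:basic}
At every iteration, $w^k\in\partial F(p^k)$ and
\begin{equation}\label{descent}
\phi(x^{k+1})\le\phi(y^k)\le F(p^k)\le\phi(x^k),\qquad
a\lambda_k\|d^k\|^2\le\phi(x^k)-\phi(x^{k+1}).
\end{equation}
For every $R>0$ there are $R',L>0$ such that each infinite run contained in $\B_R$ has the following properties.
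\begin{enumerate}
\item $\|p^k\|\le R'$ and $\|w^k\|\le L\|d^k\|$ for all $k$.
\item $\phi(x^k)$ decreases strictly to a finite limit $\phi^*$, and $d^k\to0$.
\item Every cluster point $x^*$ of $\{x^k\}$ is critical and has $\phi(x^*)=\phi^*$. Every cluster point $p^*$ of $\{p^k\}$ has $0\in\partial F(p^*)$ and $F(p^*)=\phi^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $u^k\in\partial h(x^k)\cap\partial g(y^k)$, that is, $x^k=\nabla h^*(u^k)$ and $y^k=\nabla g^*(u^k)$. This gives $w^k\in\partial F(p^k)$. By \eqref{fenchel}, $h^*(u^k)-g^*(u^k)=g(y^k)-h(x^k)-\langle u^k,d^k\rangle$, so \eqref{strong} yields
\[
\phi(y^k)+\tfrac\rho2\|d^k\|^2\le h^*(u^k)-g^*(u^k)\le\phi(x^k)-\tfrac\rho2\|d^k\|^2 .
\]
This proves \eqref{descent} when $\lambda_k=1$ and, together with \eqref{tests}, when $\lambda_k>1$.

Let the run lie in $\B_R$. Since $y^k\in[x^k,x^{k+1}]$, both $x^k$ and $y^k$ belong to the compact convex set $\B_R\cap\overline{\dom g}$. On this set $\partial h$ is bounded, $\phi$ is bounded below, and, in (P), $\nabla h$ is Lipschitz. Assertions 1 and 2 follow.

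Consider a subsequence along which $(x^k,u^k)\to(x^*,u^*)$. Then $y^k\to x^*$, and so $x^*=\nabla h^*(u^*)=\nabla g^*(u^*)$ is critical. Moreover, $g(y^k)=\langle u^k,y^k\rangle-g^*(u^k)\to g(x^*)$, whence $\phi(x^*)=\phi^*$. In (P) we have $p^*=x^*$ and $0\in\partial\phi(x^*)$. In (D) we have $p^*=u^*$ and $\nabla F(u^*)=0$, and $F(u^*)=\phi^*$ by continuity.
\end{proof}

The next two examples show the benefit and the danger of long steps. Both use a rational number $q>2$, a parameter $\alpha\le1/(4q)$, and the functions
\begin{equation}\label{exfun}
\phi(x)=\tfrac14\max\{|x_1|-1-x_2^2,\,0\}+\tfrac1q|x_2|^q,\qquad h(x)=\tfrac12\|x\|^2,\qquad x\in\R^2 .
\end{equation}
Here $g=\phi+h=\frac14\max\{|x_1|-1,x_2^2\}+\frac1q|x_2|^q+\frac12x_1^2+\frac14x_2^2$ is strongly convex, and $\phi$ is coercive and semialgebraic. Step 2 maps $x$ to the unique point $y$ with $x-y\in\partial\phi(y)$. Any other value of $\alpha$ can be accommodated by multiplying $g$ and $h$ by a constant.

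\begin{exmp}\label{ex:gain}
Start at $(0,v_0)$ with $0<v_0\le1$. Then $x^k=(0,v_k)$ with $|v_k|\le1$, and $y^k=(0,z)$ with $z+|z|^{q-2}z=v_k$. Hence $|v_k/2|^{q-1}\le\|d^k\|\le|v_k|^{q-1}$.

Suppose that $\lambda_k\le\overline\lambda$ and $\overline\lambda v_0^{q-2}\le1/2$. Then $v_{k+1}\ge v_k-\overline\lambda v_k^{q-1}\ge v_k/2$. The increments of $v_k^{2-q}$ are therefore bounded, and $v_k$ is at least a constant multiple of $k^{-1/(q-2)}$.

Suppose instead that $\overline\lambda_k\ge1/\|d^k\|$. By convexity of $|v|^q$, every $\lambda$ with $1\le\lambda\le|v_k|/\|d^k\|$ satisfies \eqref{tests}. Thus $\lambda_k\|d^k\|\ge\beta|v_k|$, and \eqref{descent} gives $\phi(x^{k+1})\le(1-a\beta q2^{1-q})\phi(x^k)$. The convergence is linear.
\end{exmp}

\begin{exmp}\label{ex:cycle}
We construct a run for \eqref{exfun} with $\lambda_k=O(k^{q/(q-2)})$ that clusters at both $(1,0)$ and $(-1,0)$. We take $\overline\lambda_k=\lambda_k$, so it suffices to check \eqref{tests} for the steps larger than $1$. For $z>0$ put
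\[
\mu=\tfrac49z^{q-2},\qquad b=1+z^2+\mu,\qquad V=(q\mu)^{1/q},\qquad P(z)=(b,\ z+\mu z/4).
\]
As $z\to0$,
\[
\phi(P(z))=(\tfrac14+o(1))\mu,\qquad z=o(V),\qquad b-1=o(V^2).
\]
Define $z'$, with associated numbers $\mu',b',V'$, by the equation $V'=z^2$. Then $z'=o(z^2)$. For all small $z$, the following three stages lead from $P(z)$ to the mirror image of $P(z')$ in the vertical axis.

\emph{Crossing.} The point $y=(1+z^2,z)$ satisfies
\[
P(z)-y=\mu(1,z/4)=\mu(1,-2z)+(0,z^{q-1})\in\partial\phi(y),
\]
since $\mu\le1/4$. Hence $d=-\mu(1,z/4)$. The step $\lambda=(b+b')/\mu$ leads to $(-b',v)$ with $v=(\frac12+o(1))z$. As $b'-1<v^2$, the new value is $v^q/q<\phi(y)=o(\mu)$. The decrease is $(\frac14+o(1))\mu$, while $\lambda\|d\|^2=(2+o(1))\mu$. Since $\alpha<1/8$, both tests hold.

\emph{Unit steps.} For $V'/2\le v\le z$, let $v_+>0$ solve $v_++v_+^{q-1}=v$. Then $v_+=(1+o(1))v$ and $b'-1<v_+^2$, so step 2 maps $(-b',v)$ to $(-b',v_+)$. Take unit steps until $v\le V'$ for the first time. At that moment $v=(1+o(1))V'$. Since
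\[
v_+^{2-q}-v^{2-q}\le(q-2)v_+^{1-q}(v-v_+)=q-2,
\]
this takes at least $(1+o(1))(V')^{2-q}/(q-2)$ iterations.

\emph{Return.} Now $d=(0,-v_+^{q-1})$, and a step $\lambda=(1+o(1))(V')^{2-q}$ leads to $(-b',z'+\mu'z'/4)$. Both $\phi(x)$ and $\phi(y)$ equal $(1+o(1))\mu'$, the new value is $(\frac14+o(1))\mu'$, and $\lambda\|d\|^2=(q+o(1))\mu'$. Since $\alpha q\le1/4$, both tests hold.

By symmetry the construction can be repeated indefinitely. The return and the following crossing use steps $O((V')^{-q})$, and they occur after at least a constant multiple of $(V')^{2-q}$ iterations. Hence $\lambda_k=O(k^{q/(q-2)})$.
\end{exmp}

\section{Global Convergence without a Bound on the Step Sizes}\label{sec:conv}

\subsection{The K\L\ inequality and subanalytic functions}

\begin{definition}
The function $F$ has the \emph{K\L\ property} at $p^*$ if there are a neighborhood $U$ of $p^*$, a number $\eta>0$ and a continuous concave function $\psi:[0,\eta[\,\to[0,\infty[$, with $\psi(0)=0$ and with a positive continuous derivative on $]0,\eta[$, such that
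\[
\psi'(F(p)-F(p^*))\,\|w\|\ge1
\]
whenever $p\in U$, $0<F(p)-F(p^*)<\eta$ and $w\in\partial F(p)$. It has \emph{exponent} $\theta\in[0,1[$ at $p^*$ if one can take $\psi(t)=Mt^{1-\theta}$.
\end{definition}

A subset of $\R^n$ is \emph{subanalytic} if, near each point of $\R^n$, it is the projection of a bounded semianalytic set. A function is subanalytic if its graph is. Bounded subanalytic sets belong to the o-minimal structure of globally subanalytic sets, whose members we call \emph{definable}. We use the following facts \cite{DM}.
\begin{itemize}
\item[(F1)] Sets described by first-order formulas in definable sets are definable. Every definable family of nonempty sets has a definable selection.
\item[(F2)] Definable sets have finite cylindrical decompositions into $C^2$ cells, compatible with finitely many given definable subsets, on which given definable maps are $C^2$. The members of a definable family have a uniformly bounded number of connected components.
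\item[(F3)] The dimension of a definable set is the largest dimension of a $C^1$ submanifold contained in it. Taking the closure does not change it. We put $\dim\emptyset=-1$.
\item[(F4)] A bounded definable function $\omega:\,]0,1[\,\to[0,\infty[$ has a limit at $0$. If the limit is $0$, then $\omega(s)\le s^\kappa$ for some $\kappa>0$ and all small $s$.
\end{itemize}

\begin{theorem}[{\cite[Corollaries 9 and 16]{BDLS}}]\label{thm:BDLS}
Let $f:\R^m\to\R\cup\{+\infty\}$ be lower semicontinuous and definable. Then the set of critical values $\{f(p):0\in\partial f(p)\}$ is finite. For every $c\in\R$ and every bounded set $B$ there are $\theta\in[0,1[$ and $\kappa,\eta>0$ such that $\|w\|\ge\kappa(f(p)-c)^\theta$ whenever $p\in B$, $0<f(p)-c<\eta$ and $w\in\partial f(p)$.
\end{theorem}

The result is stated in \cite{BDLS} for Clarke subgradients, which include the Fr\'echet subgradients.

\begin{assumption}\label{a2}
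Either (P) holds and $\phi$ is subanalytic, or we use (D) and $g,h$ are subanalytic.
\end{assumption}

In the second case $g^*$, $h^*$ and their gradients are definable on every ball. Indeed, for $u$ in a ball, the maximizer $y=\nabla g^*(u)$ and the value $g(y)=\langle u,y\rangle-g^*(u)$ are bounded. So $g^*(u)$ is a maximum over a fixed bounded part of the graph of $g$, and likewise for $h^*$ (compare \cite{LHP}).

In both cases, therefore, the function equal to $\min\{F,M\}$ on a closed ball and to $+\infty$ outside is lower semicontinuous and definable. It has the same subgradients as $F$ at interior points where $F<M$. Consequently, under Assumption~\ref{a2}, $F$ has countably many critical values and satisfies the inequality of Theorem~\ref{thm:BDLS}.

\subsection{Iterations that halve the gap}

For an infinite bounded run put
\[
r_k:=\phi(x^k)-\phi^*,\qquad s_k:=F(p^k)-\phi^*,\qquad \ell_k:=\|x^{k+1}-x^k\|=\lambda_k\|d^k\| .
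\]
By \eqref{descent},
\begin{equation}\label{crude}
0<r_{k+1}\le s_k\le r_k,\qquad \|d^k\|\le\sqrt{r_k/a},\qquad \ell_k\le\sqrt{\lambda_kr_k/a}.
\end{equation}
Call $k$ a \emph{drop} if $s_k\le r_k/2$. The gap is at least halved at each drop, so
\begin{equation}\label{geom}
\sum_{k\ge n,\ k\text{ a drop}}r_k^\tau\le\frac{r_n^\tau}{1-2^{-\tau}}\qquad(\tau>0).
\end{equation}
At all other iterations the classical argument of \cite{AMA} works, whatever the step size.

\begin{lemma}\label{lem:nondrop}
Suppose that $F$ has the K\L\ property at every cluster point of $\{p^k\}$. Then there is a function $\psi$ as in the definition of that property such that, for all large $k$ and $n$,
\begin{equation}\label{nondrop}
\psi'(s_k)\|d^k\|\ge1,\qquad \sum_{k\ge n,\ k\text{ not a drop}}\ell_k\le\frac2a\,\psi(r_n/2).
\end{equation}
If $F$ has exponent $\theta$ at these points, one can take $\psi(t)=Mt^{1-\theta}$.
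\end{lemma}

\begin{proof}
The cluster set is compact, and $F=\phi^*$ on it. Cover it by finitely many open K\L\ neighborhoods, and let $\psi$ be $L$ times the sum of the corresponding functions. Proposition~\ref{prop:basic} gives the first inequality. If $k$ is large and not a drop, then \eqref{descent} and concavity give
\[
a\ell_k\le\frac{r_k-r_{k+1}}{\|d^k\|}\le\psi'(r_k/2)(r_k-r_{k+1})\le2\bigl(\psi(r_k/2)-\psi(r_{k+1}/2)\bigr).
\]
Summing proves the second inequality.
\end{proof}

\subsection{The limiting search directions}

In this subsection Assumption~\ref{a2} holds, and $R>0$ and $c\in\R$ are fixed. An \emph{$(R,c)$-run} is an infinite run in $\B_R$ with $\phi^*=c$. Take $R'$ and $L$ from Proposition~\ref{prop:basic}. For $0<s<1$ let
\[
\Sigma_s:=\bigl\{(p,w/\|w\|):\ \|p\|\le R',\ F(p)=c+s,\ 0\ne w\in\partial F(p)\bigr\}.
\]
This is a bounded definable family. Let $\Sigma_0$ be the set of all limits of sequences of points of $\Sigma_{s_i}$ with $s_i\downarrow0$. It is compact and definable.

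\begin{lemma}\label{lem:normal}
If $U\subset\R^n$ is open and $(p,\nu):U\to\Sigma_0$ is definable and $C^1$, then $\nu(\zeta)$ is orthogonal to the range of $Dp(\zeta)$ for every $\zeta\in U$.
\end{lemma}

\begin{proof}
By restricting to lines we may assume that $U$ is an interval. By continuity, it suffices to find a zero of $\langle\nu,p'\rangle$ in any given open subinterval $J$.

For each $t\in J$, the definable function $s\mapsto\min\{1,\dist((p(t),\nu(t)),\Sigma_s)\}$ has lower limit $0$ as $s\downarrow0$. By (F4) it tends to $0$. In particular, $\Sigma_s\ne\emptyset$ for small $s$. By (F1), choose $(p_s(t),\nu_s(t))\in\Sigma_s$, definably in $(t,s)$, attaining this distance up to an error $s$. Then $(p_s,\nu_s)\to(p,\nu)$ pointwise on $J$.

By (F2), there is a cell $\{(t,s):t\in J_1,\ 0<s<\chi(t)\}$, with $J_1\subset J$ an open interval and $\chi$ positive and continuous, on which $p_s(t)$ is $C^2$ and each coordinate of $\partial_t^2p_s(t)$ has constant sign. The cell contains a rectangle $J_2\times\,]0,s_1[$ with $J_2$ open. On $J_2$, each coordinate of $p_s$ is convex for all $s<s_1$ or concave for all $s<s_1$. When differentiable convex functions converge pointwise to a differentiable function on an open interval, their derivatives converge as well \cite[Theorem 25.7]{Rock}. Thus $p_s'(t)\to p'(t)$ on $J_2$. Since $F(p_s(t))=c+s$, equation \eqref{level} gives $\langle\nu_s(t),p_s'(t)\rangle=0$. Let $s\downarrow0$.
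\end{proof}

Write $e^k:=d^k/\|d^k\|$.

\begin{lemma}\label{lem:Gamma}
There are a compact definable set $\Gamma\subset\R^m\times\{e:\|e\|=1\}$ and a number $\varepsilon_0>0$ with the following properties.
\begin{enumerate}
\item Every $(R,c)$-run satisfies $\dist((x^k,e^k),\Gamma)\le r_k^{\varepsilon_0}$ for all large $k$.
\item If $U\subset\R^n$ is nonempty and open, and $(z,e):U\to\Gamma$ is definable and $C^1$, then there is $\zeta\in U$ such that $e(\zeta)$ is not in the range of $Dz(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\Gamma:=\begin{cases}
\{(p,e):\ \|e\|=1,\ \langle\nu,e\rangle\le-\rho/(2L)\text{ for some $\nu$ with }(p,\nu)\in\Sigma_0\}&\text{in (P)},\\
\{(\nabla h^*(p),-\nu):\ (p,\nu)\in\Sigma_0\}&\text{in (D)}.
\end{cases}
\]
The supremum of $\min\{1,\dist(\cdot,\Sigma_0)\}$ over $\Sigma_s$ tends to $0$ with $s$, by compactness. By (F4) it is at most $s^\kappa$ for some $\kappa>0$ and all small $s$.

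Consider an $(R,c)$-run and put $\nu^k:=w^k/\|w^k\|$. In (P), \eqref{strong} gives $\langle w^k,d^k\rangle\le-\rho\|d^k\|^2$, so $w^k\ne0$ and $\langle\nu^k,e^k\rangle\le-\rho/L$. In (D), $\nu^k=-e^k$. For large $k$ we have $(p^k,\nu^k)\in\Sigma_{s_k}$, so some $(p,\nu)\in\Sigma_0$ lies within $r_k^\kappa$ of this pair. In (P), it follows for large $k$ that $(p,e^k)\in\Gamma$ and $\|x^k-p\|\le\sqrt{r_k/a}+r_k^\kappa$. In (D), the pair $(x^k,e^k)=(\nabla h^*(p^k),-\nu^k)$ is within $O(r_k^\kappa)$ of $\Gamma$. Hence any $\varepsilon_0<\min\{\kappa,1/2\}$ satisfies assertion 1.

For assertion 2, choose definably a pair $(p(\zeta),\nu(\zeta))\in\Sigma_0$ that witnesses $(z(\zeta),e(\zeta))\in\Gamma$. Shrink $U$ so that this choice is $C^1$, and apply Lemma~\ref{lem:normal}. In (P), $z=p$, so $\nu$ is orthogonal to the range of $Dz$ but not to $e$. In (D), $p(\zeta)\in\partial h(z(\zeta))$. Applying \eqref{strong} at $\zeta$ and $\zeta+tv$, dividing by $t^2$ and letting $t\to0$, we obtain
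\[
\langle Dp(\zeta)v,Dz(\zeta)v\rangle\ge\rho\|Dz(\zeta)v\|^2 .
\]
If $Dz(\zeta)v=e(\zeta)=-\nu(\zeta)$, then the left side is $0$ and the right side is $\rho$, which is impossible.
\end{proof}

For a compact definable set $E\subset\R^m$, let $E'$ be the closure of
\[
S:=\{z\in E:\ z+[t_1,t_2]e\subset E\ \text{ for some $e$ with }(z,e)\in\Gamma\text{ and some }t_1<t_2\}.
\]
The set $E'$ is compact and definable. The segment in this definition need not contain $z$. The next lemma is the key to the main theorem.

\begin{lemma}\label{lem:dim}
Let $E\subset\R^m$ be compact and definable.
\begin{enumerate}
\item If $E\ne\emptyset$, then $\dim E'<\dim E$.
\item Let $\varepsilon>0$. For every sufficiently small $\tau>0$ there is $\bar r\in\,]0,1[$ with the following property. If $0<r<\bar r$, $\|e\|=1$ and
\begin{equation}\label{near}
\dist((x,e),\Gamma)\le r^\varepsilon,\qquad \dist(x,E)\le r^\varepsilon,\qquad \dist(x,E')>r^\tau,
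\end{equation}
then $I(x,e,r):=\{t\in[0,2R]:\dist(x+te,E)\le r^\varepsilon\}$ has measure at most $r^\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For assertion 1, let $n=\dim S=\dim E'$. The case $n=-1$ is trivial. If $n=0$, then $E$ contains a segment, so $\dim E\ge1$. Let $n\ge1$. By (F1) and (F2) there are a nonempty open set $U\subset\R^n$, a definable $C^1$ immersion $z:U\to S$, and definable $C^1$ choices $e,t_1,t_2$ on $U$ as in the definition of $S$. Take $\zeta_0$ from Lemma~\ref{lem:Gamma}(2). The Jacobian of $\Psi(\zeta,t):=z(\zeta)+te(\zeta)$ at $(\zeta_0,t)$ is
\[
\bigl[\,Dz(\zeta_0)+tDe(\zeta_0)\ \big|\ e(\zeta_0)\,\bigr].
\]
It has rank $n+1$ at $t=0$. Its minors are polynomials in $t$, so it has rank $n+1$ for all but finitely many $t$, and in particular for some $t_0\in\,]t_1(\zeta_0),t_2(\zeta_0)[$. Near $(\zeta_0,t_0)$ the map $\Psi$ is an immersion with values in $E$. Hence $\dim E\ge n+1$.

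For assertion 2, let $\omega(\eta)$ be the supremum of $\min\{\dist(x,E'),t_2-t_1\}$ over all $x$, all unit vectors $e$ and all $0\le t_1\le t_2\le2R$ such that
\[
\dist((x,e),\Gamma)\le\eta,\qquad\dist(x,E)\le\eta,\qquad\dist(x+te,E)\le\eta\ \text{ for }t\in[t_1,t_2].
\]
The function $\omega$ is bounded and definable. If it did not tend to $0$ with $\eta$, compactness would give $(z,e)\in\Gamma$ with $z\in E\setminus E'$ and a nondegenerate segment $z+[t_1,t_2]e\subset E$. This contradicts the definition of $E'$. By (F4), $\omega(\eta)\le\eta^\kappa$ for some $\kappa>0$ and all small $\eta$.

Let $\tau<\varepsilon\kappa$ and let $r$ be small. Under \eqref{near} we have $\dist(x,E')>\omega(r^\varepsilon)$, so every interval in $I(x,e,r)$ has length at most $\omega(r^\varepsilon)\le r^{\varepsilon\kappa}$. By (F2), applied to the family with parameters $(x,e,\eta)$, the set $I(x,e,r)$ has at most $N$ components, where $N$ is independent of $(x,e,r)$. Its measure is thus at most $Nr^{\varepsilon\kappa}\le r^\tau$.
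\end{proof}

\subsection{Convergence theorems}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $x^0\in\dom g$, and let the trial steps be perturbed as in Definition~\ref{def:pert}, with arbitrary $\Lambda_k$. Then the following holds with probability one. If the run is infinite and bounded, then
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,
\]
the sequence $\{x^k\}$ converges to a critical point $x^*$, and there is $\sigma>0$ such that
\begin{equation}\label{holder}
\|x^k-x^*\|=O\bigl((\phi(x^k)-\phi(x^*))^\sigma\bigr).
\end{equation}
In particular, if $\phi$ is coercive, then almost surely IBDCA stops at a critical point or converges to one.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:basic}, every infinite bounded run is an $(R,c)$-run for some integer $R$ and some critical value $c$ of $F$. There are countably many such pairs. It therefore suffices to fix $(R,c)$ and to prove the conclusion for all $(R,c)$-runs outside a null set.

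\emph{Step 1: a chain of sets.} Let $\theta$ be given by the inequality of Theorem~\ref{thm:BDLS} for $F$, the level $c$ and the ball $\B_{R'+1}$. Take $\Gamma$ and $\varepsilon_0$ from Lemma~\ref{lem:Gamma}. Put
\[
E_0:=\B_R,\qquad E_{j+1}:=E_j'.
\]
By Lemma~\ref{lem:dim}(1), $E_{m+1}=\emptyset$. For $j=0,\dots,m$ in turn, apply Lemma~\ref{lem:dim}(2) to $E_j$ and $\varepsilon_j$. This gives numbers $\tau_j\le\min\{\varepsilon_j,1-\theta\}$ and $\bar r_j$, and sets $I_j(x,e,r)$. Then put $\varepsilon_{j+1}:=\tau_j/4$. None of these objects is random.

\emph{Step 2: the null set.} Let $b,t_0>0$, and let $I\subset[t_0,\infty[$ be a Borel set. The event $\beta^ib\xi_k\in I$ has probability at most $|I|/(\delta\beta^ib)$, and it is impossible unless $\beta^ib\ge t_0/(1+\delta)$. Summing a geometric series gives
\begin{equation}\label{prob}
\mathbb P\bigl(\beta^ib\xi_k\in I\text{ for some }i\ge0\bigr)\le C_0\frac{|I|}{t_0},\qquad C_0:=\frac{1+\delta}{\delta(1-\beta)} .
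\end{equation}
The bound does not depend on $b$, which is why the size of the trial step is irrelevant.

For every realization, whether or not it is an $(R,c)$-run, write $r_k=\phi(x^k)-c$ and $s_k=F(p^k)-c$. Let $B_{j,k}$ be the event that iteration $k$ reaches the line search, that $0<r_k<\bar r_j$ and $s_k\le r_k/2$, and that $(x^k,e^k,r_k)$ satisfies \eqref{near} for $(E_j,\varepsilon_j,\tau_j)$. Let $A_{j,k}\subset B_{j,k}$ be the event that, in addition,
\[
\lambda_k>1\quad\text{and}\quad \ell_k\in I_j(x^k,e^k,r_k)\cap[r_k^{\tau_j/2},\infty[\,.
\]
The event $B_{j,k}$, the set on the right, and the number $b=\Lambda_k\|d^k\|$ are determined by $\xi_0,\dots,\xi_{k-1}$. If $\lambda_k>1$, then $\ell_k=\beta^ib\xi_k$ for some $i$. So Lemma~\ref{lem:dim}(2) and \eqref{prob} give
\[
\mathbb P(A_{j,k}\mid\xi_0,\dots,\xi_{k-1})\le C_0\,r_k^{\tau_j/2}\quad\text{on }B_{j,k}.
\]
In every realization $r_k$ is nonincreasing, and $B_{j,k}$ implies $0<r_k<1$ and $r_{k+1}\le r_k/2$. Therefore
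\[
\sum_k\mathbb P(A_{j,k})\le C_0\,\mathbb E\sum_{k:\ B_{j,k}\text{ occurs}}r_k^{\tau_j/2}\le\frac{C_0}{1-2^{-\tau_j/2}}<\infty .
\]
By the Borel--Cantelli lemma, almost surely only finitely many of the events $A_{j,k}$ occur. Fix an $(R,c)$-run with this property.

\emph{Step 3: drops away from the next set are short.} Let $j$ be the largest index in $\{0,\dots,m+1\}$ such that
\begin{equation}\label{track}
\dist(x^k,E_j)\le r_k^{\varepsilon_j}\quad\text{for all large }k .
\end{equation}
This holds for $j=0$ and fails for $j=m+1$, so $0\le j\le m$. Write $\tau=\tau_j$. Let $k$ be a large drop such that
\begin{equation}\label{far}
\dist(x^k,E_{j+1})>r_k^\tau .
\end{equation}
Since $\varepsilon_j\le\varepsilon_0$, Lemma~\ref{lem:Gamma}(1) and \eqref{track} show that $B_{j,k}$ occurs. Also $\ell_k\le2R$ and $\dist(x^{k+1},E_j)\le r_{k+1}^{\varepsilon_j}\le r_k^{\varepsilon_j}$, so $\ell_k\in I_j(x^k,e^k,r_k)$. As $A_{j,k}$ does not occur, either $\ell_k<r_k^{\tau/2}$, or $\lambda_k=1$ and $\ell_k\le\sqrt{r_k/a}$. In both cases $\ell_k\le\max\{1,a^{-1/2}\}\,r_k^{\tau/2}$.

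Sum over the drops by \eqref{geom} and over the other iterations by \eqref{nondrop}, recalling that $\tau\le1-\theta$. We obtain a constant $C_1$ such that, for all large $n$ and all $n'>n$,
\begin{equation}\label{trap}
\text{if \eqref{far} holds for }n\le k<n',\quad\text{then}\quad\sum_{k=n}^{n'-1}\ell_k\le C_1r_n^{\tau/2}.
\end{equation}

\emph{Step 4: the run stays away from the next set.} By the maximality of $j$, there are arbitrarily large $n$ with $\dist(x^n,E_{j+1})>r_n^{\tau/4}$. Choose one for which \eqref{trap} applies and $r_n^{\tau/4}-C_1r_n^{\tau/2}>r_n^\tau$. Then \eqref{far} holds at $n$. If it holds for $n\le k<n'$, then
\[
\dist(x^{n'},E_{j+1})>r_n^{\tau/4}-C_1r_n^{\tau/2}>r_n^\tau\ge r_{n'}^\tau .
\]
By induction, \eqref{far} holds for all $k\ge n$. Now \eqref{trap} gives $\sum_{i\ge k}\ell_i\le C_1r_k^{\tau/2}$ for every $k\ge n$. The run therefore has finite length and converges. By Proposition~\ref{prop:basic}, its limit is critical and has value $c$. Finally, \eqref{holder} holds with $\sigma=\tau/2$.
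\end{proof}

We next give growth conditions under which there are no exceptional runs. They require neither randomness nor Assumption~\ref{a2}. Put
\[
T_k:=\lambda_0+\dots+\lambda_{k-1},
\]
so that $T_k\ge k$. The proof of the following lemma adapts the two-case argument of \cite{AB,FGP}.

\begin{lemma}\label{lem:values}
Consider an infinite bounded run, and let $F$ have exponent $\theta$ at every cluster point of $\{p^k\}$. Then $\theta>0$. If $\theta\le1/2$, then $r_k\to0$ linearly. If $\theta>1/2$, then $k=O(r_k^{1-2\theta})$; if also $\lambda_k=O(T_k)$, then $T_k=O(r_k^{1-2\theta})$.
\end{lemma}

\begin{proof}
By \eqref{descent}, \eqref{crude} and \eqref{nondrop}, there is $\kappa>0$ with $r_k-r_{k+1}\ge\kappa\lambda_kr_{k+1}^{2\theta}$ for large $k$. This excludes $\theta=0$. For $\theta\le1/2$ it gives $r_k\ge(1+\kappa)r_{k+1}$ for large $k$.

Let $\theta>1/2$ and $Q_k:=r_k^{1-2\theta}$. Put $N_k:=k$ for the first estimate and $N_k:=T_k$ for the second. In both cases $N_{k+1}-N_k\le\lambda_k$, and $N_{k+1}\le CN_k$ for some $C>1$ and all $k\ge1$. If $Q_{k+1}\ge CQ_k$, then $N_{k+1}/Q_{k+1}\le N_k/Q_k$. Otherwise $r_{k+1}/r_k>C^{-1/(2\theta-1)}$, and for large $k$
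\[
Q_{k+1}-Q_k\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge\kappa'(N_{k+1}-N_k)
\]
with a fixed $\kappa'>0$. In either case $N_{k+1}/Q_{k+1}\le\max\{N_k/Q_k,1/\kappa'\}$. Hence $N_k/Q_k$ is bounded.
\end{proof}

\begin{theorem}\label{thm:det}
In setting (P) or (D), an infinite bounded run has finite length and converges to a critical point under either of the following conditions.
\begin{enumerate}
\item $F$ has the K\L\ property at every cluster point of $\{p^k\}$, and $\lambda_k=O(T_k)$.
\item $F$ has exponent $\theta>1/2$ at these points, and $\lambda_k=O(k^b)$ with $0\le b<1/(2\theta-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nondrop} and Proposition~\ref{prop:basic}, it suffices to show that $\ell_k$ is summable over the drops. Under condition 2, Lemma~\ref{lem:values} and \eqref{crude} give $\ell_k^2=O(r_k^{1-b(2\theta-1)})$, and \eqref{geom} applies.

Under condition 1 we may assume that there are infinitely many drops. Enumerate the sufficiently large ones as $k_1<k_2<\cdots$, and put
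\[
b_n:=\sqrt{T_{k_n}r_{k_n}},\qquad \mu_n:=\sum_{k_n<k<k_{n+1}}\ell_k,\qquad \eta_n:=r_{k_{n+1}}\psi'(r_{k_{n+1}}).
\]
By \eqref{crude}, $\ell_{k_n}\le Cb_n$ for some $C$. By \eqref{nondrop}, $\sum\mu_n<\infty$. Concavity gives $r\psi'(r)\le2(\psi(r)-\psi(r/2))$. Hence $\eta_n\le2(\psi(r_{k_{n+1}})-\psi(r_{k_{n+2}}))$, and $\sum\eta_n<\infty$.

For $k_n\le k<k_{n+1}$ we have $s_k\ge r_{k_{n+1}}$, so $\lambda_k=\ell_k/\|d^k\|\le\ell_k\psi'(r_{k_{n+1}})$. Summing over these $k$ and using $r_{k_{n+1}}\le r_{k_n}/2$, we get
\[
b_{n+1}^2\le\tfrac12b_n^2+\eta_n(Cb_n+\mu_n).
\]
Since $\sqrt{C\eta_nb_n}\le b_n/4+C\eta_n$ and $\sqrt{\eta_n\mu_n}\le\eta_n+\mu_n$, it follows that
\[
b_{n+1}\le\bigl(2^{-1/2}+\tfrac14\bigr)b_n+(C+1)\eta_n+\mu_n .
\]
The coefficient of $b_n$ is less than $1$, so $\sum b_n<\infty$.
\end{proof}

\begin{remark}
The condition $\lambda_k=O(T_k)$ covers the bounded steps of \cite{LQZ} and all steps $O(k)$. It also covers every rule with $\overline\lambda_k\le\gamma\lambda_{k-1}$, such as the self-adaptive rule of \cite[Section 5]{AV}.
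\end{remark}

\begin{remark}[Sharpness]
The function \eqref{exfun} has exponent $\theta=1-1/q$ at $(\pm1,0)$. To see this, let $w\in\partial\phi(x)$ with $|x_2|\le1$. If $|x_1|>1+x_2^2$, then $|w_1|=1/4$. Otherwise $w_2=|x_2|^{q-2}x_2-2|w_1|x_2$, and so $(q\phi(x))^\theta=|x_2|^{q-1}\le3\|w\|$. Since $q/(q-2)=1/(2\theta-1)$, Example~\ref{ex:cycle} shows that condition 2 cannot be extended to $b=1/(2\theta-1)$ for any rational $\theta\in\,]1/2,1[$. Letting $q\to\infty$, we conclude that $\lambda_k=O(k^b)$ forces every bounded run on every subanalytic problem to converge if and only if $b\le1$.
\end{remark}

\begin{theorem}\label{thm:rate}
Consider an infinite bounded run that satisfies the conclusion of Theorem~\ref{thm:main} or condition 1 of Theorem~\ref{thm:det}. Let $x^*$ be its limit, and let $F$ have exponent $\theta$ at every cluster point of $\{p^k\}$; in (P) the only such point is $x^*$.
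\begin{enumerate}
\item The case $\theta=0$ cannot occur. That is, exponent $0$ forces finite termination.
\item If $\theta\in\,]0,1/2]$, then $x^k\to x^*$ R-linearly.
\item If $\theta\in\,]1/2,1[$, then $\phi(x^k)-\phi(x^*)=O(k^{-1/(2\theta-1)})$. In the situation of Theorem~\ref{thm:main}, $\|x^k-x^*\|=O(k^{-\sigma/(2\theta-1)})$. If $\lambda_k=O(T_k)$, then
\begin{equation}\label{Trate}
\|x^k-x^*\|=O\bigl(T_k^{-\frac{1-\theta}{2\theta-1}}\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion 1 and the rates for the values come from Lemma~\ref{lem:values}. In the situation of Theorem~\ref{thm:main}, combine them with \eqref{holder}.

Let $\lambda_k=O(T_k)$ and $\theta>1/2$. Lemma~\ref{lem:values} and \eqref{crude} give $\ell_k=O(r_k^{1-\theta})$. By \eqref{geom} and \eqref{nondrop}, $\|x^k-x^*\|=O(r_k^{1-\theta})$, and \eqref{Trate} follows from $T_k=O(r_k^{1-2\theta})$. If $\theta\le1/2$, then $3/4$ is also an exponent. So $\|x^k-x^*\|=O(r_k^{1/4})$, and $r_k$ decays linearly.
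\end{proof}

Since $T_k\ge k$, estimate \eqref{Trate} contains the sublinear rate of \cite{LQZ}. It is stronger whenever the average step size tends to infinity.

\section{Application to Image Restoration}\label{sec:app}

Let $f\in\R^m$ be an image corrupted by Cauchy noise of level $\gamma>0$, and let $\mu>0$. Write $D$ for the discrete gradient, and put
\[
\Phi(x):=\frac\mu2\sum_{i=1}^m\log\bigl(\gamma^2+(x_i-f_i)^2\bigr).
\]
The function $\Phi$ is analytic and coercive, and $\nabla^2\Phi\preceq(\mu/\gamma^2)I$. Fix $\kappa>\mu/\gamma^2$. The total variation model of \cite{SDZ} is solved in \cite{LQZ} with the decomposition
\[
g(x)=\|Dx\|_{2,1}+\tfrac\kappa2\|x\|^2,\qquad h(x)=\tfrac\kappa2\|x\|^2-\Phi(x).
\]
Assumptions~\ref{a1} and~\ref{a2} hold in setting (P), and $\phi$ is coercive.

One may also use the regularizer $\|Dx\|_1-\omega\|Dx\|_{2,1}$ of \cite{LZOX}, with $0<\omega\le1$. Then
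\[
g(x)=\|Dx\|_1+\tfrac\kappa2\|x\|^2,\qquad h(x)=\omega\|Dx\|_{2,1}+\tfrac\kappa2\|x\|^2-\Phi(x).
\]
Both components are nonsmooth, so the theorem of \cite{LQZ} does not apply. Our assumptions hold in setting (D), and $\phi$ is coercive because the regularizer is nonnegative.

For both models, IBDCA converges to a critical point from every initial image under any rule with $\lambda_k=O(T_k)$. It converges almost surely under every perturbed rule, for instance $\overline\lambda_k=\xi_k/\|d^k\|$.

\section{Conclusion}\label{sec:end}

On subanalytic problems, an arbitrarily small random perturbation of the trial steps replaces the step size bound in the convergence theorem for IBDCA. The second DC component need not be smooth when both components are subanalytic. Without the perturbation, steps of order $k$ are safe, even for general K\L\ functions, and steps of order $k^{1+\varepsilon}$ are not.

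Two questions remain open. We do not know whether one can take $\sigma=1-\theta$ in \eqref{holder} when $\theta>1/2$; we proved this only for $\lambda_k=O(T_k)$. We also do not know whether Theorem~\ref{thm:main} extends to o-minimal structures in which (F4) fails.

\end{document}
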